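# An exact speed limit for purification in Haar-scrambled quantum processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a quantum system can be purified when each timestep is a fresh Haar-random unitary followed by an arbitrary efficient measurement, with outcomes drawn by Born's rule. Define the strength of a measurement as the mean purity it produces from the maximally mixed state. We prove that, at given strength, the mean von Neumann entropy is minimized by measurements whose effects are multiples of projectors of one rank, or of two adjacent ranks. This holds in every dimension, at every time, from every initial state, and against feedback from earlier timesteps. It follows that the Born-rule scaling function of De Luca, Liu, Nahum and Zhou is a sharp lower bound for all such processes started from the maximally mixed state, in the limit of small strength, including those outside its universality class. For a repeated measurement, the excess over this function is bounded above and below by a ratio of one-step moments, up to explicit error terms. When each of $\mathcal V$ qubits is measured with probability $1/2$, the excess has exact order $(5/6)^{\mathcal V}$, and we locate the time at which the universal form sets in. Examples show that the finite-size optimality fails for forced measurements, for Clifford scrambling, and for Rényi indices $0<n<1$ and $n>2$.

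## I. Introduction

Repeated measurements drive a mixed state toward a pure one, and scrambling between the measurements can make this very slow [2–4]. De Luca, Liu, Nahum and Zhou [1] argued that the slow decay is universal. For Born-rule dynamics started from the maximally mixed state, they predicted that the mean von Neumann entropy follows a scaling function

$$\overline{S_1}(t)\simeq F(x)=-\ln x+1-\gamma+\tfrac{5}{24}x^2+\cdots,\qquad x=t/t_*, \tag{1}$$

where $\gamma$ is Euler's constant. Their replica argument requires the entropies after one timestep to satisfy $\overline{e^{-2S_3}}\ll\overline{e^{-S_2}}$.

Could a better choice of measurements purify faster than Eq. (1), at the same $t_*$? One might use weak measurements, rare strong ones, uneven spectra or feedback. We show that none of these helps. The projective model of Ref. [1] is exactly optimal, even before any limit is taken.

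We work in dimension $D\ge2$. A timestep applies an independent Haar unitary and then a measurement with finitely many Kraus operators $K_\alpha$, one per outcome, with $\sum_\alpha K_\alpha^\dagger K_\alpha=\mathbb I$. Classical randomness in the choice of measurement counts as part of the outcome. We allow *feedback*: the measurement may depend on the unitaries and outcomes of earlier timesteps, but not on the current unitary.

Each measurement defines a random density matrix $a$ and a *strength* $\overline{\mathcal P}$:

$$a=\frac{K_\alpha^\dagger K_\alpha}{\operatorname{tr}K_\alpha^\dagger K_\alpha}\ \text{ with probability }\ \frac{\operatorname{tr}K_\alpha^\dagger K_\alpha}{D},\qquad \overline{\mathcal P}=\overline{\operatorname{tr}a^2}\in[1/D,1]. \tag{2}$$

The spectrum of $a$ is that of the state obtained from $\mathbb I/D$ in one timestep. As in Ref. [1], the purification time is $t_*=(\overline{\mathcal P}-1/D)^{-1}$.

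Call a measurement *flat of rank $k$* if every $K_\alpha^\dagger K_\alpha$ is a multiple of a rank-$k$ projector. Measuring some of the qubits of a register is an example. For general $k$, take the $D$ cyclic shifts of a diagonal rank-$k$ projector, each divided by $k$. The *flat step of strength $p$*, where $1/(k+1)\le p\le 1/k$, chooses rank $k$ or $k+1$ at random so that $\overline{\mathcal P}=p$.

**Theorem 1.** *Fix $D\ge2$, an initial state, and $p_1,\dots,p_t\in[1/D,1]$. Consider all protocols with feedback whose $i$th measurement has strength at most $p_i$ for every history. The minimum of $\overline{S_1}(t)$ over these protocols is attained by flat steps of strengths $p_1,\dots,p_t$.*

To pass to the scaling limit, we define $F$ by the reweighted Ginibre model of Ref. [1]. Let $M$ be a product of $\lfloor qx\rfloor$ independent $q\times q$ complex Ginibre matrices, and let $\check\rho=MM^\dagger$. Then

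$$F(x)=\lim_{q\to\infty}\frac{\mathbb E\left[\operatorname{tr}\check\rho\;S_1(\check\rho/\operatorname{tr}\check\rho)\right]}{\mathbb E\operatorname{tr}\check\rho}. \tag{3}$$

The distance from $F$ is controlled by

$$\epsilon=\frac{\overline{\operatorname{tr}|b|^3}}{\overline{\operatorname{tr}b^2}},\qquad b=a-\mathbb I/D. \tag{4}$$

This is a centered version of the ratio in Ref. [1], since $\overline{e^{-2S_3}}/\overline{e^{-S_2}}=\epsilon\,[1-1/(D\overline{\mathcal P})]+O(1/D)$.

**Theorem 2.** *The limit (3) exists for all $x>0$. Start from $\mathbb I/D$, let $1/D<p\le1/4$ and $t_*=(p-1/D)^{-1}$, and let $x=t/t_*$ lie in a compact interval of $(0,\infty)$. The following hold with constants $c,C>0$ depending only on that interval.*

*(a) Every protocol with feedback and strengths at most $p$ satisfies*

$$\overline{S_1}(t)\ge F(x)-Cp. \tag{5}$$

*Flat steps of strength $p$ give $|\overline{S_1}(t)-F(x)|\le Cp$.*

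*(b) If one measurement of strength $p$ is used in every timestep, then*

$$c\,\epsilon-Cp\ \le\ \overline{S_1}(t)-F(x)\ \le\ C\left(\epsilon+p+e^{-x/(8\epsilon)}\ln D\right). \tag{6}$$

Thus $F$ is the value of an optimization problem, and (5) needs no universality hypothesis. When $\epsilon\gg p$, the correction to scaling is always positive. It can be far larger than $1/t_*$. We illustrate this with the Born-rule version of a toy model of Ref. [1].

**Theorem 3.** *Start $\mathcal V$ qubits in the maximally mixed state. After each Haar unitary, measure each qubit independently with probability $1/2$, so that $t_*\sim(4/3)^{\mathcal V}$. Let $\mathcal V\to\infty$.*

*(a) For $x$ in a compact interval of $(0,\infty)$, $\overline{S_1}(t)-F(x)$ lies between two positive constant multiples of $(5/6)^{\mathcal V}\approx t_*^{-0.634}$.*

*(b) Put $t_{\rm on}=(2^{5/3}/3)^{\mathcal V}$. Suppose $t\ge1$, $x\to0$, and $\log_2(t/t_{\rm on})/\sqrt{2\mathcal V/9}\to z\in[-\infty,\infty]$. With $\Phi$ the standard normal distribution function,*

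$$\overline{S_1}(t)-(-\ln x+1-\gamma)\ \longrightarrow\ -\ln\Phi(z). \tag{7}$$

Ref. [1] estimates a crossover time $(10/9)^{\mathcal V}$ for $S_2$ and notes that it may depend on the observable. For $\overline{S_1}$, the universal form extends down to the exponentially earlier scale $t_{\rm on}\approx1.058^{\mathcal V}$, and no further.

Solvable models of slow purification were studied in Refs. [3–5], and the real and Clifford classes in Refs. [6,7]. For independent matrices, the limiting top singular values are known for Ginibre products [8], and for invariant factors with singular values bounded away from $0$ and $\infty$ [9]. These works do not optimize over measurements. A standard route to lower bounds on $\overline{S_1}$ uses $S_1\ge S_2$; see, for example, Ref. [10]. By the expansions in Ref. [1], that route loses the constant $1-\gamma$ already at small $x$.

Defining strength through the action on the maximally mixed state follows Ref. [11]. The closest precedent for Theorem 1 is the sharp bound on entropy at given purity, due to Harremoës and Topsøe [12]. It is the special case of one timestep from $\mathbb I/D$.

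The proofs use several known tools. Subentropy is from Ref. [13], and quantities between entropy and subentropy appear in Ref. [14]. Appendix A rederives a formula of Gao, Smith and Clark [15]. The factorization in Lemma 1 is the usual one for invariant matrix products [9,16]. Lemma 3 is a case of data processing for higher derivatives of the entropy [17], and related concavity properties appear in Ref. [18]. The window in Eq. (7) parallels the critical case for sums of random exponentials [19]. The main new step is Proposition 4, a one-step inequality valid in every state.

## II. Transfer operators and optimality

We first reduce Theorem 1 to a single timestep, using the fact that all transfer operators commute (Sec. II A). After decomposing the entropy (Sec. II B), we compare flat measurements of different ranks (Sec. II C). We then show that other spectra cannot do better (Sec. II D).

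Throughout, $\varphi(y)=y\ln y$ and $\Lambda(\rho)=1-\operatorname{tr}\rho^2$. We write $\psi$ for any pure state and $\pi_k$ for a rank-$k$ projector divided by $k$. We will use that a convex, unitarily invariant function of $\rho$ is largest at $\psi$.

### A. Measurement processes

Let $f$ be a bounded function of the nonzero spectrum of a density matrix. Extend it to all $A\ge0$ by $f(A)=\operatorname{tr}A\;f(A/\operatorname{tr}A)$, with $f(0)=0$. The prefactor supplies the Born weight, so the mean of $f$ after one timestep is

$$Tf(\rho)=\mathbb E\,f(\rho^{1/2}W\rho^{1/2}),\qquad W=D\,UaU^\dagger. \tag{8}$$

Here $U$ is Haar and $a$ is independent of it, with law (2). We write $T_a$ when $a$ is deterministic, so that $T=\overline{T_a}$. We write $\Theta_p$ for the flat step of strength $p$.

Equation (8) makes sense for any unitarily invariant $W\ge0$ with $\mathbb EW=\mathbb I$. Such a $T$ is a Markov operator. It preserves inequalities and contracts the supremum norm $\|\cdot\|$ over density matrices.

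*Any two of these operators commute.* Indeed, $Tf(\rho)=\mathbb Ef(X\rho X^\dagger)$, where $X=VW^{1/2}$ and $V$ is an independent Haar unitary. The law of $X$ is invariant under left and right unitary multiplication. Such a law is determined by the singular values, so it is unchanged by taking adjoints. For two independent matrices of this kind, $X'X\overset d=(X'X)^\dagger=X^\dagger X'^\dagger\overset d=XX'$.

### B. Decomposition of the entropy

For $u>0$, let $N_u$ be a sum of independent Bernoulli variables with means $u\rho_i/(1+u\rho_i)$, where the $\rho_i$ are the eigenvalues of $\rho$. For $w\ge1$ define

$$g_w(\rho)=\int_0^\infty\mathbb P(N_u>w)\frac{du}{u^2},\qquad Q(\rho)=\int_0^\infty\left[\frac1{1+u}-\frac1{\det(1+u\rho)}\right]\frac{du}{u^2}. \tag{9}$$

The function $Q\ge0$ is the subentropy. Frullani's integral gives $S_1=\int_0^\infty[\mathbb EN_u-u/(1+u)]\,du/u^2$. Also $\mathbb P(N_u=0)=1/\det(1+u\rho)$. Hence $S_1-Q=\int_0^\infty\mathbb E(N_u-1)_+\,du/u^2$, that is,

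$$S_1=Q+\sum_{w=1}^{D-1}g_w. \tag{10}$$

For vectors $h=(h_0,\dots,h_w)$, let $d_w(A;h)$ be the squared distance from $h_0$ to the span of $h_1,\dots,h_w$, measured with the form $\langle\cdot,A\,\cdot\rangle$. For independent standard complex Gaussian vectors, Appendix A shows that

$$\mathbb E\,d_w(A;h)=w\,g_w(A),\qquad Q(A)=(1-\gamma)\operatorname{tr}A+\varphi(\operatorname{tr}A)-\mathbb E\,\varphi(d_0(A;h)). \tag{11}$$

In particular, $g_w(\pi_k)=(1-w/k)_+/w$.

**Lemma 1.** *Let $e$ be a fixed orthonormal family and $\theta_w=\mathbb E\,d_w(W;e)$. Then $1=\theta_0\ge\theta_1\ge\dots\ge\theta_{D-1}\ge0$, and*

$$Tg_w=\theta_wg_w,\qquad TQ(\rho)-Q(\rho)=\mathbb E\varphi(\operatorname{tr}W\rho)-\mathbb E\varphi(\operatorname{tr}W\psi). \tag{12}$$

*Proof.* The $\theta_w$ decrease because the span grows. If $\operatorname{rank}\rho\le w$, both sides of the first identity vanish. Otherwise, orthonormalize $\rho^{1/2}h_1,\dots,\rho^{1/2}h_w,\rho^{1/2}h_0$ in this order, obtaining a family $e'$. Then

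$$d_w(\rho^{1/2}W\rho^{1/2};h)=d_w(\rho;h)\,d_w(W;e').$$

By unitary invariance, the second factor is independent of $h$ and has the law of $d_w(W;e)$. Taking means proves the first identity.

For $w=0$, both factors have mean one, so $\mathbb E\varphi$ of their product is the sum of the two separate values of $\mathbb E\varphi$. Equation (11) gives the second identity. ∎

For a measurement, evaluating (12) at $\mathbb I/D$ gives $\theta_w=w\,\overline{g_w(a)}/(1-w/D)$. If the measurement is repeated from $\mathbb I/D$, then

$$\overline{S_1}(t)=T^tQ(\mathbb I/D)+\sum_{w=1}^{D-1}\frac{1-w/D}{w}\,\theta_w^{\,t}. \tag{13}$$

### C. Flat measurements of different ranks

Fix $\rho$ and put $s_j=T_{\pi_j}S_1(\rho)$ for $1\le j\le D$.

**Lemma 2.** *If $0\le\kappa\le\Lambda(\rho)^2/48$, then $s_j-\kappa/j^2$ is a convex function of $1/j$.*

*Proof.* Write $\nabla^2u_j=u_{j+1}-2u_j+u_{j-1}$. A sequence $u_j$ is convex in $1/j$ exactly when $\nabla^2(ju_j)\ge0$. Since $\nabla^2(1/j)=2/[j(j^2-1)]$ and $j+2\le4(j-1)$ for $j\ge2$, it suffices to prove

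$$\nabla^2(js_j)\ge\frac{\Lambda^2}{6j(j+1)(j+2)},\qquad 2\le j\le D-1. \tag{14}$$

Let $\Sigma_j$ be the sum of the first $j$ diagonal entries of $\rho'=U\rho U^\dagger$, and let $I_j(\rho)=\mathbb E\varphi(\Sigma_j)$. Equations (10) and (12) give

$$js_j=jQ(\rho)+D\,[I_j(\rho)-I_j(\psi)]+\sum_{w=1}^{D-1}\frac{(j-w)_+}{1-w/D}\,g_w(\rho). \tag{15}$$

The first term is linear in $j$ and the last is convex. We now compute $\nabla^2I_j$.

Let $\sigma$ be the $2\times2$ block of $\rho'$ on the indices $j,j+1$. Write its eigenvalues as $m\pm\delta$ and its diagonal as $(m+y,m-y)$. Put $r=\Sigma_{j-1}+m$. Then $\Sigma_{j\pm1}=r\pm m$ and $\Sigma_j=r+y$, with $0\le\delta\le m<r$ almost surely.

The law of $\rho'$ is invariant under $U(2)$ rotations of these two coordinates. So, given $(r,m,\delta)$, the variable $y$ is uniform on $[-\delta,\delta]$. Expanding $\varphi$ about $r$,

$$\nabla^2I_j(\rho)=\mathbb E\sum_{l\ge1}\frac{m^{2l}-\delta^{2l}/(2l+1)}{l(2l-1)\,r^{2l-1}}.$$

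On the other hand, exchangeability of the first $j$ diagonal entries gives

$$\frac1{jD}=\mathbb E\frac{\rho'_{jj}\,\rho'_{j+1,j+1}}{\Sigma_j}=\mathbb E\frac{m^2-y^2}{r+y}=\mathbb E\sum_{l\ge1}\frac1{r^{2l-1}}\left[\frac{m^2\delta^{2l-2}}{2l-1}-\frac{\delta^{2l}}{2l+1}\right].$$

Subtract these, using $l(2l-1)-1=(2l+1)(l-1)$. The $l=1$ term cancels, leaving

$$\nabla^2I_j(\rho)-\frac1{jD}=\mathbb E\sum_{l\ge2}\frac{m^{2l}-l\,m^2\delta^{2l-2}+(l-1)\delta^{2l}}{l(2l-1)\,r^{2l-1}}. \tag{16}$$

Every numerator is nonnegative by the arithmetic–geometric mean inequality. For a pure state, $\delta=m$ and they all vanish. The $l=2$ numerator is $(m^2-\delta^2)^2=(\det\sigma)^2$. Therefore (15) and Cauchy–Schwarz give

$$\nabla^2(js_j)\ge\frac D6\,\mathbb E\frac{(\det\sigma)^2}{r^3}\ge\frac D6\,\frac{(\mathbb E\det\sigma)^2}{\mathbb E\,r^3}.$$

The principal $2\times2$ minors of $\rho'$ sum to $\Lambda/2$, so $\mathbb E\det\sigma=\Lambda/[D(D-1)]$. Jensen's inequality gives $\mathbb Er^3\le\mathbb E\Sigma_j^3$. The latter is largest for a pure state, where $\Sigma_j$ has law $\mathrm{Beta}(j,D-j)$. Thus

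$$\mathbb Er^3\le\frac{j(j+1)(j+2)}{D(D+1)(D+2)},$$

and (14) follows. ∎

### D. General measurements

**Lemma 3.** *If $A\pm Y\ge0$, then $S_1(A+yY)+S_1(A-yY)$ is a concave function of $y^2\in[0,1]$.*

*Proof.* The extended entropy is $S_1(A)=\varphi(\operatorname{tr}A)-\operatorname{tr}\varphi(A)$. Restrict to the support of $A$, which contains that of $Y$, and set $H_s=(A+s)^{-1/2}Y(A+s)^{-1/2}$.

Use $\int_0^L\ln(\lambda+s)\,ds=\varphi(\lambda+L)-\varphi(\lambda)-L$ and let $L\to\infty$. For $|y|<1$ this gives

$$\operatorname{tr}[\varphi(A+yY)+\varphi(A-yY)-2\varphi(A)]=-\int_0^\infty\ln\det(1-y^2H_s^2)\,ds=\sum_{l\ge1}\frac{y^{2l}}l\int_0^\infty\operatorname{tr}H_s^{2l}\,ds.$$

In an eigenbasis of $A$, convexity gives $\operatorname{tr}H_s^{2l}\ge\sum_i(H_s)_{ii}^{2l}$. Integrating and applying Jensen's inequality,

$$\int_0^\infty\operatorname{tr}H_s^{2l}\,ds\ge\frac1{2l-1}\sum_i\frac{Y_{ii}^{2l}}{A_{ii}^{2l-1}}\ge\frac1{2l-1}\frac{(\operatorname{tr}Y)^{2l}}{(\operatorname{tr}A)^{2l-1}}.$$

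The right side is the same integral for the scalars $\operatorname{tr}A$ and $\operatorname{tr}Y$. Hence $2S_1(A)-S_1(A+yY)-S_1(A-yY)$ is a power series in $y^2$ with nonnegative coefficients. Continuity covers $y^2=1$. ∎

**Proposition 4.** *Fix $\rho$ and $1\le k\le D-1$. Let $\ell_k$ be the affine function with $\ell_k(1/k)=s_k$ and $\ell_k(1/(k+1))=s_{k+1}$. For every density matrix $a$ and every $0\le\kappa\le\Lambda(\rho)^2/48$,*

$$T_aS_1(\rho)\ge\ell_k(\operatorname{tr}a^2)+\kappa R_k(a),\qquad R_k(a)=\operatorname{tr}\left[a\left(a-\tfrac1k\right)\left(a-\tfrac1{k+1}\right)\right]. \tag{17}$$

*Proof.* Let $\Delta(a)$ be the left side minus the right side. By Lemma 2, $\Delta(\pi_j)$ is convex in $1/j$. It vanishes at the adjacent points $j=k,k+1$, so it is nonnegative for every $j$.

Among the minimizers of the continuous function $\Delta$, choose one with the largest $\operatorname{tr}a^2$. Suppose it has two distinct nonzero eigenvalues, $m(1\pm y)$ with $0<y<1$. Vary $y$, keeping $m$ and the other eigenvalues fixed.

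The function $T_aS_1(\rho)$ is even in $y$, by Haar invariance. So Eq. (8) and Lemma 3 show that it is concave in $y^2$. Both $\operatorname{tr}a^2$ and $\operatorname{tr}a^3$ are affine in $y^2$, so $\Delta$ is also concave in $y^2$.

A concave function with an interior minimum is constant. Taking $y=1$ therefore gives a minimizer of larger purity, a contradiction. So the minimum is attained at some $\pi_j$, and it is nonnegative. ∎

### E. Proof of Theorem 1

The function $p\mapsto\Theta_pS_1(\rho)$ interpolates the points $(1/j,s_j)$ linearly. It is convex by Lemma 2, nonnegative, and zero at $p=1$. Hence it is nonincreasing.

Given a measurement, choose $k$ with $1/(k+1)\le\overline{\mathcal P}\le1/k$ and average (17) with $\kappa=0$. In every state,

$$TS_1\ge\Theta_{\overline{\mathcal P}}\,S_1\ge\Theta_pS_1\qquad\text{whenever }\overline{\mathcal P}\le p. \tag{18}$$

Put $f_i=\Theta_{p_{i+1}}\cdots\Theta_{p_t}S_1$. Condition on the history before timestep $i$, and let $T$ be the operator of the measurement then chosen. By commutativity and (18),

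$$Tf_i=\Theta_{p_{i+1}}\cdots\Theta_{p_t}\,TS_1\ \ge\ \Theta_{p_{i+1}}\cdots\Theta_{p_t}\,\Theta_{p_i}S_1=f_{i-1}.$$

So the mean of $f_i$ at time $i$ is nondecreasing in $i$. At $i=t$ it is $\overline{S_1}(t)$. At $i=0$ it is the final mean entropy of the flat protocol. ∎

## III. Comparison with the scaling function

We now prove Theorem 2 by treating the two parts of Eq. (13) separately. The subentropy is handled by a Lindeberg-type replacement (Sec. III A), and the sum by estimates on $\theta_w$ (Secs. III B and III C). The lower bound uses the remainder in Proposition 4 (Sec. III D).

### A. Scaling limit of the subentropy

Let $\mathcal G_qf(\rho)=\mathbb Ef(G\rho G^\dagger/q)$, where $G$ is a standard complex Gaussian matrix with $q$ rows. This is (8) with $W=G^\dagger G/q$. It depends only on the nonzero spectrum of $\rho$, and not on the ambient dimension.

In this subsection all constants are absolute. Appendix B proves that, for a measurement with $D\ge4$ and $t_*<\infty$,

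$$\left\|TQ-Q+\frac{\Lambda}{2t_*}\right\|\le\frac{C(\epsilon+D^{-2})}{t_*}, \tag{19}$$

and that, in every dimension,

$$\left\|\mathcal G_qQ-Q+\frac{\Lambda}{2q}\right\|\le\frac C{q^2},\qquad\|\mathcal G_q\Lambda-\Lambda\|\le\frac{12}q. \tag{20}$$

**Lemma 5.** *For each $x>0$, $Q_q(x)=\mathcal G_q^{\lfloor qx\rfloor}Q(\mathbb I/q)$ has a limit $Q_\infty(x)$. For a measurement of strength $p>1/D$, with $D\ge4$ and $x=t/t_*>0$,*

$$|T^tQ(\mathbb I/D)-Q_\infty(x)|\le C\,[x\epsilon+(1+x)p]. \tag{21}$$

*Proof.* Put $j=\lfloor q/t_*\rfloor$. By (20),

$$\mathcal G_q^jQ-Q=\sum_{i<j}\mathcal G_q^i(\mathcal G_qQ-Q)=-\frac{j\Lambda}{2q}+O(j^2/q^2).$$

Compare this with (19), using $1/t_*\le p$ and $1/D\le p$. As $q\to\infty$,

$$\|TQ-\mathcal G_q^jQ\|\le C(\epsilon+p)/t_*+o(1).$$

The two operators are commuting contractions, so $\|T^tQ-\mathcal G_q^{jt}Q\|$ is at most $t$ times this bound. Replacing $jt$ by $N=\lfloor qx\rfloor$ costs $O(t/q)$.

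It remains to change the initial dimension. The number $\mathcal G_q^NQ(\mathbb I/D)$ is an average over a product of $N-1$ square Gaussian matrices and one $q\times D$ matrix. Taking the adjoint of the product shows that

$$\mathcal G_q^NQ(\mathbb I/D)=\mathcal G_q^{N-1}\mathcal G_DQ(\mathbb I/q).$$

By (20), this differs from $Q_q(x)$ by $O(1/D+1/q)$. Thus $\limsup_q|T^tQ(\mathbb I/D)-Q_q(x)|$ is bounded by the right side of (21).

For given $x$, apply this to flat steps with $p=x/t+1/D$, and let $t,D\to\infty$. Flat steps have $\epsilon\le1/k\le2p$, so the bound tends to zero. Hence $Q_q(x)$ converges, and (21) follows. ∎

For square Ginibre matrices, $\theta_w=1-w/q$. By (10), (12) and dominated convergence, the limit (3) exists and equals

$$F(x)=Q_\infty(x)+\sum_{w\ge1}\frac{e^{-xw}}w=Q_\infty(x)-\ln(1-e^{-x}). \tag{22}$$

### B. Flat steps

From here to the end of Sec. III, we assume the hypotheses of Theorem 2. For flat steps,

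$$\theta_w=\frac{(1-wp)_+}{1-w/D}\le(1-w/t_*)_+,$$

so $\theta_w^t\le e^{-xw}$.

If $wp\le1/2$, then $\theta_w=1-s$ with $s\le wp$ and $s\le(w/t_*)(1+2wp)$. Since $\ln(1-s)\ge-s-s^2$, we get $\theta_w^t\ge e^{-xw(1+4wp)}$. Consequently,

$$e^{-xw}(1-2wp-4xw^2p)\le(1-w/D)\,\theta_w^t\le e^{-xw}.$$

This holds for every $w\ge1$ if the middle term is read as zero for $w\ge D$, because the left side is negative when $wp>1/2$.

Divide by $w$ and sum. With (13), (21), (22) and $\epsilon\le2p$, we obtain $|\overline{S_1}(t)-F(x)|\le Cp$. Theorem 1 then gives (5). This proves Theorem 2(a).

### C. Upper bound on the excess

Write $W=\mathbb I+DB$, with $B=UbU^\dagger$. Bound $d_w(W;e)$ using the trial vector $\zeta=D\sum_{i=1}^wB_{i0}e_i$:

$$d_w(W;e)\le\langle e_0-\zeta,W(e_0-\zeta)\rangle=W_{00}-|\zeta|^2+D\langle\zeta,B\zeta\rangle.$$

Recall that $\overline{\operatorname{tr}b^2}=1/t_*$. The Haar moments in Appendix B give $\mathbb E|\zeta|^2\ge w/t_*$ and

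$$D\,\mathbb E\langle\zeta,B\zeta\rangle=\frac{D^4(w^2-2w/D)}{(D^2-1)(D^2-4)}\,\overline{\operatorname{tr}b^3}\le\frac{2w^2\epsilon}{t_*}.$$

Hence $\theta_w^t\le\exp(-xw+2x\epsilon w^2)$.

Let $w_0=\lfloor1/(4\epsilon)\rfloor$. For $w\le w_0$ this implies

$$\theta_w^t\le e^{-xw}+2x\epsilon w^2e^{-xw/2}.$$

For $w>w_0$, monotonicity gives

$$\theta_w^t\le\theta_{w_0}^t\le e^{-xw_0/2}\le e^{x/2}e^{-x/(8\epsilon)}.$$

Finally, $\sum_{w<D}(1/w-1/D)\le\ln D$. Inserting these bounds in (13), and using (21) and (22), proves the upper bound in (6).

### D. Lower bound on the excess

Choose $k\le D-1$ with $1/(k+1)\le p\le1/k$. Put $\alpha=1/k-1/D$ and $\alpha'=1/(k+1)-1/D$, both nonnegative. Then

$$R_k(a)=\operatorname{tr}(ab^2)-(\alpha+\alpha')\operatorname{tr}b^2+\alpha\alpha'.$$

We have $a\ge|b|-\mathbb I/D$ and $1/D+\alpha+\alpha'\le3p$. Therefore $\overline{R_k(a)}\ge(\epsilon-3p)/t_*$. Average (17), taking $\kappa=\Lambda^2/48$ if $\epsilon>3p$ and $\kappa=0$ otherwise:

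$$(T-\Theta_p)S_1\ge\frac{(\epsilon-3p)_+}{48\,t_*}\,\Lambda^2. \tag{23}$$

We must show that the mean of $\Lambda^2$ stays bounded below. Since $\mathbb P(N_u>1)\le\min(1,u^2\Lambda/2)$, Eq. (9) gives $g_1\le\sqrt{2\Lambda}$. Thus $\Lambda^2\ge g_1^4/4$.

Next,

$$g_1(a)=\int_0^\infty\left[1-\frac{1+u}{\det(1+ua)}\right]\frac{du}{u^2}.$$

Along the variation used in Proposition 4, the determinant is positive and affine in $y^2$, so $g_1$ is concave in $y^2$. The same argument shows that $g_1(a)+\operatorname{tr}a^2$ is minimized at some $\pi_j$, where it equals $1$. So both $T$ and $\Theta_p$ have

$$\theta_1\ge\frac{1-p}{1-1/D}\ge e^{-2/t_*}.$$

For $0\le i<t$, Jensen's inequality and $g_1(\mathbb I/D)\ge3/4$ now give

$$T^i\Theta_p^{t-1-i}\Lambda^2(\mathbb I/D)\ge\tfrac14\left(\tfrac34e^{-2x}\right)^4\ge\tfrac1{13}e^{-8x}.$$

By commutativity, $T^t-\Theta_p^t=\sum_{i<t}T^i\Theta_p^{t-1-i}(T-\Theta_p)$. Applying this to (23),

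$$\overline{S_1}(t)\ge\Theta_p^tS_1(\mathbb I/D)+\frac{xe^{-8x}}{624}\,(\epsilon-3p)_+. \tag{24}$$

Together with part (a), this proves the lower bound in (6) and completes Theorem 2. ∎

## IV. Examples

We first treat the model of Theorem 3. We then show that a dimension-dependent term is needed in (6), and test the hypotheses of Theorem 1.

### A. Measuring a random subset of qubits

Let $J$ be the number of unmeasured qubits, which has law $\mathrm{Bin}(\mathcal V,1/2)$. Then $a$ is flat of rank $2^J$, so $p=(3/4)^{\mathcal V}$ and $\overline{\operatorname{tr}a^3}=(5/8)^{\mathcal V}$. Hence $\epsilon\sim(5/6)^{\mathcal V}$.

Both $p$ and $e^{-x/(8\epsilon)}\ln D$ are $o(\epsilon)$, so (6) gives Theorem 3(a). Part (b) is derived from Eq. (13) in Appendix C.

### B. The last term of Eq. (6)

By (6), the conditions $p\to0$ and $\epsilon\ln\ln D\to0$ imply $\overline{S_1}(t)-F(x)\to0$ for every $x>0$. The second condition cannot be relaxed to $\epsilon\ln\ln D\to\beta$ for any $\beta>0$.

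To see this, let $k=\lceil\beta^{-1}\ln\ln D\rceil$. In each timestep, make a flat measurement of rank $k$ with probability $D^{-1/2}$, and otherwise measure nothing. Then $t_*\sim kD^{1/2}$ and $\epsilon\sim1/k$. In particular, $\overline{e^{-2S_3}}\ll\overline{e^{-S_2}}$.

With probability $e^{-xk(1+o(1))}$, no measurement occurs before time $xt_*$, and the entropy is still $\ln D$. Hence $\overline{S_1}\ge(\ln D)^{1-x/\beta+o(1)}$, which diverges for $x<\beta$. So the criterion of Ref. [1] does not by itself control the *mean* entropy.

### C. Limits of Theorem 1

**Rényi index $n>2$.** Let $D=3$, and take as effects the three cyclic shifts of $\mathrm{diag}(2/3,1/6,1/6)$. The strength is $1/2$. One timestep from $\mathbb I/3$ gives $S_n<S_2=\ln2$. The flat step of the same strength gives $S_n=\ln2$.

**Rényi index $0<n<1$.** Let $D=3$. Measure a complete basis with probability $1/4$, and otherwise do nothing. This has strength $1/2$ and multiplies every mean Rényi entropy by $3/4$.

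Compare it with the flat rank-two step, started from $\mathrm{diag}(1-\eta,\eta,0)$ with $\eta\to0$. For a Haar-random rank-two projector $P$, put $X_0=P_{11}$ and $X_1=P_{22}-|P_{12}|^2/P_{11}$. These are independent, with laws $\mathrm{Beta}(2,1)$ and $\mathrm{Beta}(1,1)$.

The ratio of final to initial entropy tends to $(X_1/X_0)^n$, and the Born weight tends to $3X_0/2$. By Fatou's lemma, the lower limit of the mean ratio is at least

$$\tfrac32\,\mathbb E[X_0^{1-n}X_1^n]=\frac{3}{4-(1-n)^2}>\frac34.$$

So the flat step is not optimal for small $\eta$.

**Forced measurements.** Repeat the last comparison with $n=1$ and without the Born weight. For the flat step, the lower limit is now at least $\mathbb E[X_1/X_0]=1>3/4$. So Theorem 1 fails for products of independent matrices.

**Clifford scrambling.** Let $D=2^{\mathcal V}\ge4$, and start from a rank-two stabilizer state. Measure one qubit after each uniformly random Clifford unitary. This amounts to measuring a uniformly random nonidentity Pauli operator. Of the $D^2-1$ choices, exactly $3D/2$ purify the state, and the others leave its entropy unchanged. Thus, in agreement with Ref. [7],

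$$\overline{S_1}(t)=\left[1-\frac{3D}{2(D^2-1)}\right]^t\ln2.$$

With Haar unitaries, the $w=1$ term of (10) alone gives $\overline{S_1}(t)\ge\frac12[1-1/(D-1)]^t$, which is larger at late times. The qubit Clifford group is a 3-design [20]. So the bound does not extend to scrambling by 3-designs.

## V. Conclusions and open extensions

Under Haar scrambling and Born's rule, flat measurements minimize the mean von Neumann entropy at given one-step purity. The scaling function of Ref. [1] is therefore the best achievable purification curve in the scaling limit. For a repeated measurement, the moment ratio in their universality criterion also fixes the size of the excess, up to the error terms in (6). We have not settled the following extensions.

**Intermediate Rényi indices:** Section IV C rules out $0<n<1$ and $n>2$. We do not know whether a bound like (5) holds for $1<n\le2$.

**Real matrices:** The cancellation in Eq. (16) uses the uniform law of $y$, which is special to $U(2)$. Orthogonal scrambling needs a different calculation.

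**Local circuits:** Our argument needs commuting transfer operators. It would be interesting to know whether (5) survives for generic local circuits, with $p$ defined from a coarse-grained timestep.

## Appendix A: Gaussian representations

We prove (11). By homogeneity we may take $A=\rho$, diagonal and of unit trace.

For the subentropy, use

$$\varphi(y)=\int_0^\infty\left(e^{-uy}-1+y-ye^{-u}\right)\frac{du}{u^2}$$

and $\mathbb Ee^{-u\,d_0(\rho;h)}=1/\det(1+u\rho)$. These give $Q(\rho)=\mathbb E\varphi(d_0(\psi;h))-\mathbb E\varphi(d_0(\rho;h))$. The first term is $1-\gamma$, since $d_0(\psi;h)$ is exponential with mean one.

For $g_w$, both sides vanish if $\operatorname{rank}\rho\le w$. Otherwise, let $G$ have columns $h_0,\dots,h_w$, and put $\Gamma=G^\dagger\rho G$. Then $d_w=1/(\Gamma^{-1})_{00}$.

Let $\eta$ be an independent standard Gaussian vector in $\mathbb C^{w+1}$, and let $X=\eta^\dagger\Gamma^{-1}\eta$. The law of $\Gamma$ is unitarily invariant, so $X\overset d=|\eta|^2/d_w$ with independent factors. Thus $\mathbb E[1/X]=\mathbb Ed_w/w$.

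Given $\Gamma$, the vector $\zeta=\Gamma^{-1/2}\eta$ has density $\pi^{-w-1}\det\Gamma\,e^{-\zeta^\dagger\Gamma\zeta}$. After averaging over $\Gamma$ this density is radial. So $X=|\zeta|^2$ has density

$$\frac{u^w}{w!}\,\mathbb E\left[\det\Gamma\,e^{-u\Gamma_{00}}\right].$$

By Cauchy–Binet, $\det\Gamma=\sum_{|I|=w+1}\rho_I|\det G_I|^2$, where $\rho_I=\prod_{i\in I}\rho_i$ and $G_I$ consists of the rows in $I$. Averaging $|\det G_I|^2$ over $h_1,\dots,h_w$ gives $w!\sum_{i\in I}|G_{i0}|^2$. Averaging next over $h_0$, the density becomes

$$\frac{u^w}{\det(1+u\rho)}\sum_{|I|=w+1}\rho_I\sum_{i\in I}\frac1{1+u\rho_i}=\sum_i\frac{\rho_i}{(1+u\rho_i)^2}\,\mathbb P(N_u^{(i)}=w),$$

where $N_u^{(i)}$ omits the $i$th Bernoulli variable. The right side is $\frac d{du}\mathbb P(N_u>w)$. Hence $\mathbb P(X\le u)=\mathbb P(N_u>w)$, which is the formula of Ref. [15]. Finally,

$$\mathbb E[1/X]=\int_0^\infty\mathbb P(X\le u)\frac{du}{u^2}=g_w(\rho).$$

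## Appendix B: One-step estimates

Let $B=UbU^\dagger$, with $b$ fixed and traceless. For traceless $Y$,

$$\mathbb E(\operatorname{tr}BY)^2=\frac{\operatorname{tr}b^2\operatorname{tr}Y^2}{D^2-1},\qquad\mathbb E(\operatorname{tr}BY)^3=\frac{2D\operatorname{tr}b^3\operatorname{tr}Y^3}{(D^2-1)(D^2-4)}. \tag{B1}$$

Unitary invariance fixes the form of these expressions. The constants follow by taking $Y=\psi-\mathbb I/D$ and using Dirichlet moments. Polarizing gives the moments used in Sec. III C: for $i,j\ne0$,

$$\mathbb E|B_{i0}|^2=\frac{\operatorname{tr}b^2}{D^2-1},\qquad\mathbb E[B_{0i}B_{ij}B_{j0}]=\frac{(D-2\delta_{ij})\operatorname{tr}b^3}{(D^2-1)(D^2-4)}.$$

To prove (19), set $\xi_\rho=\operatorname{tr}W\rho-1$, which has mean zero. For $\xi\ge-1$,

$$\left|\varphi(1+\xi)-\xi-\tfrac12\xi^2+\tfrac16\xi^3\right|\le\tfrac13\xi^4. \tag{B2}$$

For $D\ge4$, Eq. (B1) gives

$$\mathbb E\xi_\rho^2-\mathbb E\xi_\psi^2=-\frac{D^2}{D^2-1}\,\Lambda(\rho)\operatorname{tr}b^2,\qquad|\mathbb E\xi_\rho^3|\le4\operatorname{tr}|b|^3.$$

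The fourth moment is largest at $\psi$. There $\xi_\psi$ has the law of $\mathbb E[\langle h,bh\rangle\mid h/|h|]$ for a standard Gaussian vector $h$. Hence

$$\mathbb E\xi_\rho^4\le\mathbb E\langle h,bh\rangle^4=6\operatorname{tr}b^4+3(\operatorname{tr}b^2)^2\le9\operatorname{tr}|b|\operatorname{tr}|b|^3\le18\operatorname{tr}|b|^3.$$

Insert these estimates in (12) and average over $b$. This proves (19).

For $W=G^\dagger G/q$, the diagonal entries are independent gamma variables of mean one and variance $1/q$. So

$$\mathbb E\xi_\rho^2=\frac{\operatorname{tr}\rho^2}q,\qquad\mathbb E\xi_\rho^3=\frac{2\operatorname{tr}\rho^3}{q^2},\qquad\mathbb E\xi_\rho^4\le\frac9{q^2}.$$

With (B2), this proves the first estimate in (20).

For the second, put $A=\rho^{1/2}W\rho^{1/2}$ and $Z=\operatorname{tr}A$. Since $\mathbb EA=\rho$,

$$\Lambda(\rho)-\mathcal G_q\Lambda(\rho)=\mathbb E\,\frac{\operatorname{tr}(A-Z\rho)^2}{Z}.$$

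We have $\mathbb E\operatorname{tr}(A-\rho)^2=1/q$ and $\mathbb E(Z-1)^2\le1/q$. Thus $\mathbb E\operatorname{tr}(A-Z\rho)^2\le4/q$, and the event $Z\ge1/2$ contributes at most $8/q$. The event $Z<1/2$ has probability at most $4/q$, and on it the integrand is at most $2Z\le1$. This completes (20).

## Appendix C: Onset of the universal form

We prove Theorem 3(b). By (19), $\|TQ-Q\|\le C/t_*$. Hence

$$T^tQ(\mathbb I/D)=Q(\mathbb I/D)+O(x)\to1-\gamma.$$

By (13), it remains to study $\sum_{w<D}A_w/w$, where $A_w=(1-w/D)\theta_w^t$. Here

$$\theta_w=\frac{1-wp\,\mu(w)}{1-w/D},\qquad\mu(w)=\mathbb E^*\min(1,2^J/w),$$

and $\mathbb E^*$ reweights $J$ by $2^{-J}/p$. Under $\mathbb E^*$, $J$ has law $\mathrm{Bin}(\mathcal V,1/3)$. The function $\mu$ is nonincreasing, and

$$wp\,\mu(w)-w/D\le1-\theta_w\le wp\,\mu(w). \tag{C1}$$

Put $v=xw$. Note that $pt_*\to1$ and $\mathcal Vt_*/D\to0$. Also

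$$\log_2w=\mathcal V/3-\log_2(t/t_{\rm on})+\log_2v+o(1).$$

By the central limit theorem, $\mu(w)\to\Phi(z)$ whenever $|\ln v|=o(\sqrt{\mathcal V})$.

Suppose first that $z>-\infty$, so that $t\to\infty$. By (C1), $A_w-e^{-v\Phi(z)}\to0$ uniformly for $v$ in compact subsets of $(0,\infty)$. For large $\mathcal V$, (C1) also gives

$$0\le1-A_w\le2v,\qquad\text{and}\qquad\theta_w^t\le e^{-v\Phi(z)/2}\ \text{ for }v\le\mathcal V.$$

The second bound uses $\mu(w)\ge\mu(\mathcal V/x)\to\Phi(z)$. Since $\theta_w$ is nonincreasing, the terms with $v>\mathcal V$ contribute at most $e^{-(\mathcal V-1)\Phi(z)/2}\ln D\to0$. Dominated convergence for the Riemann sum in $v$ now gives

$$\sum_{w<D}\frac{A_w}w=\sum_{w\ge1}\frac{e^{-xw\Phi(z)}}w+o(1)=-\ln x-\ln\Phi(z)+o(1).$$

If $z=-\infty$, fix $L>0$. By (C1) and bounded convergence,

$$\sum_{w\le L/x}\frac{1-A_w}w\le\frac L{xD}+pt_*\,x\sum_{w\le L/x}\mu(w)\to0.$$

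So $\sum_wA_w/w\ge-\ln x+\ln L-o(1)$. Since $L$ is arbitrary, the left side of (7) tends to $+\infty$. ∎
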